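# Encoder Erasures: A Singleton Bound That Doubles at Rate One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear encoders in which an adversary sets entries of the $k\times n$ generator matrix to zero, at positions unknown to the decoder. Hachem, Wang, Fragouli and Diggavi introduced this model over the binary field. We determine how many such erasures the best encoder tolerates over a sufficiently large field. The answer is $\lfloor (n-k)/2\rfloor$ for $n<2k$ and $n-k$ for $n\ge 2k$. Reed–Solomon encoders with random evaluation points attain it. At each fixed rate $R<1/2$, prime fields of polynomial size suffice to correct $(1-R-\varepsilon)n$ erasures in polynomial time. We also show that the gain needs a large alphabet. At fixed rate, fields of size $n^{1-\Omega(1)}$ cannot asymptotically improve on $(n-k)/2$, and binary encoders have the same asymptotic tradeoff as classical binary linear codes.

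## I. Introduction

In classical coding over a large alphabet, an erasure costs one redundant symbol and an error costs two. The difference is the price of not knowing where the damage is. Suppose now that the damage occurs inside the encoder, where some edges in the factor graph of the generator matrix are missing. What does a missing edge cost?

This fault model is due to Hachem, Wang, Fragouli and Diggavi [1]. For a given binary generator matrix, they expressed the number of tolerable edge erasures through a new distance between codewords. They left the design of good encoders open. A missing edge corrupts at most one output symbol, so a code of minimum distance $d$ tolerates $\lfloor (d-1)/2\rfloor$ of them. Since the decoder is not told which symbols are corrupted, one might expect this to be essentially optimal.

Later work has considered encoders built from noisy gates [2], decoders with missing wires [3], and matrix–vector multipliers protected against output errors [4]. To our knowledge, the optimal worst-case tolerance to missing encoder edges has not been determined, and the best general guarantee at constant rate is the classical one.

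We make two contributions. First, we solve the problem exactly over large fields. A missing edge costs as much as an error at rates above one half, and only as much as an erasure at rates up to one half. In particular, going from $n=2k-1$ to $n=2k$ raises the tolerance from $\lfloor (k-1)/2\rfloor$ to $k$. Second, we study how large the field must be. A gain linear in $n$ first becomes possible when the exponent $\log q/\log n$ passes $1$. At a fixed rate below one half, coming within $\varepsilon n$ of the optimum takes $q=n^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$. In the binary model of [1], we show that asymptotically nothing is gained over classical linear codes.

Several ideas have precedents. Counting the $2k$ parameters of a pair of messages is familiar from unlabeled and homomorphic sensing [5], [6], and from Reed–Solomon codes for insertions and deletions [7]. There the unknown distortion acts on the codeword and comes from a family fixed in advance. Here it acts on the generator matrix, so different bases of one code behave differently. Our efficient decoder calls the list decoder of [8]. Our binary theorem is an analogue of Varshamov's observation that binary linear codes gain little from the asymmetry of the Z-channel [9]; see also [10].

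Section II sets up the problem and Section III states the results. Sections IV and V treat large and small fields, and Section VI considers other faults. The longer proofs are in Appendices A and B, with a supporting lemma in Appendix C.

## II. Problem Formulation

Let $G\in\mathbb F_q^{k\times n}$ have columns $g_1,\dots,g_n$. Every $m\in\mathbb F_q^k$ is a message, and its fault-free encoding is $mG$. We write $\mathrm{wt}$ for Hamming weight and $e_i$ for the $i$th unit vector.

### A. Error Model

An *erasure pattern* is a set $E\subseteq[k]\times[n]$. Let $G_E$ be $G$ with the entries in $E$ set to zero. The decoder knows $G$ and receives $mG_E$, but does not know $E$.

**Definition II.1 (Tolerance).** An *attack* is a tuple $(m,m',E,E')$ with $m\ne m'$. Its *size* is $\max\{|E|,|E'|\}$, and it *succeeds* if $mG_E=m'G_{E'}$. The matrix $G$ *tolerates* $t$ erasures if no attack of size at most $t$ succeeds.

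For $G$ of rank $k$, let $\eta_{\max}(G)$ be the largest such $t$. When $q=2$ this is the quantity studied in [1]. Let $\eta_q(n,k)$ be the maximum of $\eta_{\max}(G)$ over all $k\times n$ matrices of rank $k$.

### B. The Difference Matrix

Given an attack, put $u=m-m'$. Define a $k\times n$ matrix $V$, with columns $v_j$, by
$$V_{ij}=u_i-m_i\mathbf 1\{(i,j)\in E\}+m_i'\mathbf 1\{(i,j)\in E'\}.$$
Thus $V_{ij}\in\{u_i,m_i,-m_i',0\}$, and $V$ does not depend on $G$. The two outputs differ in position $j$ by
$$\langle v_j,g_j\rangle=(uG)_j-\sum_{i:(i,j)\in E}m_iG_{ij}+\sum_{i:(i,j)\in E'}m_i'G_{ij}.\tag{1}$$
We say that column $j$ is *equalized* if (1) is zero. An attack succeeds when it equalizes every column.

A column is *clean* if neither pattern meets it, in which case $v_j=u$. It is *dead* if $v_j=0$, and *live* otherwise. When counting erasures, we count a position in $E\cap E'$ twice.

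## III. Main Results

### A. Main Result: Large Fields

**Theorem III.1.** For $1\le k\le n$ and every $q$,
$$\eta_q(n,k)\le\begin{cases}\lfloor (n-k)/2\rfloor&\text{if } n<2k,\\ n-k&\text{if } n\ge 2k.\end{cases}$$
Equality holds in the first case when $q\ge n$, and in the second when $q>(3k)^{3n}$.

Equivalently, over a large enough field, the least redundancy that protects $k$ symbols against $t$ missing edges is
$$\operatorname{median}\{t,\;k,\;2t\}.$$
The next theorem gives two families of optimal encoders.

**Theorem III.2.**

(a) Let $s\ge0$ be an integer and $n\ge 2k+s$. Let $G_{ij}=\xi_j^{\,i-1}$, with $\xi_1,\dots,\xi_n$ independent and uniform in $\mathbb F_q$. Then $G$ tolerates $n-k-s$ erasures, except with probability at most $(3k)^{3n}q^{-s-1}$.

(b) Let $k\ge30$ and $n\ge2k$, and let $X$ generate any $[n,k]$ MDS code over $\mathbb F_q$. If $A$ is uniform in $\mathbb F_q^{k\times k}$, then $G=AX$ tolerates $n-k$ erasures, except with probability at most $(3k)^{3n}/q$.

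Part (a) is the usual Reed–Solomon encoder, where an erasure drops one monomial from one evaluation. Taking $s$ proportional to $n$ shrinks the field and allows efficient decoding.

**Corollary III.1.** Fix $0<R<1/2$ and $0<\varepsilon\le1-2R$. Let $k=\lfloor Rn\rfloor$, and let $q$ be a prime between $n^{4/\varepsilon}$ and $2n^{4/\varepsilon}$. With probability $1-o(1)$ over the encoder of Theorem III.2(a), a deterministic polynomial-time decoder recovers every message under every pattern of at most $(1-R-\varepsilon)n$ erasures.

### B. Main Result: Small Fields

For $0<R<1$ and $\alpha>0$, define
$$\tau(R,\alpha)=\limsup_{n\to\infty}\ \max_{q\le n^\alpha}\ \frac{\eta_q(n,\lfloor Rn\rfloor)}{n}.$$

**Theorem III.3.**

(a) If $\alpha<1$, then $\tau(R,\alpha)\le(1-R)/2$.

(b) If $R<1/2$, then $\tau(R,\alpha)\ge\frac12\min\{1,\alpha(1-2R)\}$. In particular, if $\alpha>1$, then $\tau(R,\alpha)>(1-R)/2$ for all $R<(\alpha-1)/(2\alpha-1)$.

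(c) If $R<1/2$ and $\alpha>3/(1-2R)$, then
$$\frac{1-2R}{\alpha+2}\ \le\ 1-R-\tau(R,\alpha)\ \le\ \frac3\alpha .$$

By (c), the field exponent in Corollary III.1 has the optimal order in $\varepsilon$. It also follows that attaining $n-k$ exactly, at a fixed rate below one half, needs a field of superpolynomial size.

For the binary field we have a statement at every length.

**Theorem III.4.** If a binary $k\times n$ matrix $G$ tolerates $t$ erasures, then its row space has a subcode of codimension at most $\sqrt{2(n-k)}$ whose nonzero words all have weight at least $2t+1$. If no column of weight one is repeated in $G$, then $\eta_{\max}(G)=\lfloor(d-1)/2\rfloor$, where $d$ is the minimum distance of the row space.

The lost dimension is $o(n)$. Hence the asymptotic tradeoff between rate and $t/n$ is the same as for binary linear codes correcting $t$ errors.

### C. Discussion: Comparing the Two Regimes

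It was suggested in [1] that robustness to encoder faults calls for properties other than the classical ones. In the worst-case model, this depends on the field.

Over $\mathbb F_2$, the minimum distance determines the tolerance unless some message bit is copied to the output more than once. Over large fields, even the code does not determine it. Consider a $[2k,k]$ MDS code with $k\ge30$. Its systematic generator matrix tolerates exactly $\lfloor k/2\rfloor$ erasures (Remark IV.1), while a typical generator matrix of the same code tolerates $k$.

The jump has a simple explanation. Once $u$ is fixed, the adversary can still choose the $k$ coordinates of $m$. It can tune each coordinate so that one erasure produces one prescribed error. Above rate one half, this gives enough freedom to cancel a codeword of weight $n-k+1$. At rate one half, it is one coordinate short.

## IV. Large Fields

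### A. Proof of the Upper Bound in Theorem III.1

Let $G$ have rank $k$. We construct a successful attack whose size is at most one more than the stated bound.

*Case $n\ge2k$.* A nonzero $k\times k$ minor gives distinct columns $j(1),\dots,j(k)$ with $G_{i,j(i)}\ne0$. Set $m_1=1$, $m_1'=0$, and
$$m_i=m_i'=-G_{1,j(i)}/G_{i,j(i)}\qquad(i\ge2).\tag{2}$$
Then $u=e_1$. By (1), putting $(i,j(i))$ in $E'$ equalizes column $j(i)$ for $i\ge2$. Any other column $j$ is equalized by putting $(1,j)$ in $E$. The size is $\max\{n-k+1,k-1\}=n-k+1$.

*Case $n<2k$.* For $I\subseteq[k]$, let $Y(I)$ be the set of columns whose support lies in $I$. Choose $I$ maximal subject to $|Y(I)|\ge2|I|$. The empty set satisfies this condition and $[k]$ does not.

Delete the rows in $I$ and the columns in $Y(I)$. This leaves a $k'\times n'$ matrix $G'$ with no zero column, and
$$k'\ge1,\qquad n'<2k',\qquad n'-k'\le n-k.$$
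The rows outside $I$ vanish on $Y(I)$, so $G'$ has rank $k'$.

If a nonempty set $S$ of columns of $G'$ meets exactly the rows in $N$, then the maximality of $I$ gives $|S|<2|N|$. By Hall's theorem, we can therefore assign each column of $G'$ to a row in its support, using each row at most twice. At most $k'-1$ rows are used twice. Choose a set $Z$ of $k'-1$ columns of $G'$ that includes a column assigned to each such row.

There is a nonzero $u$, supported outside $I$, such that $uG$ vanishes on $Z$. It also vanishes on $Y(I)$. The other $n'-k'+1\le n-k+1$ columns are assigned to distinct rows. Split them into two groups as evenly as possible. For a column $j$ assigned to row $i$:

- in the first group, put $(i,j)$ in $E$ and set $m_i=(uG)_j/G_{ij}$;
- in the second group, put $(i,j)$ in $E'$ and set $m_i'=-(uG)_j/G_{ij}$.

Each row receives at most one prescription, so we can complete $m,m'$ with $m-m'=u$. By (1) the attack succeeds. Its size is at most $\lceil(n-k+1)/2\rceil=\lfloor(n-k)/2\rfloor+1$. ∎

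**Remark IV.1.** In a systematic generator matrix of a $[2k,k]$ MDS code with $k\ge2$, the first row has weight $k+1$ and the parity columns have no zero entry. Equalize $\lfloor(k+1)/2\rfloor$ parity columns through distinct rows $i\ge2$, as in (2), and put the rest of the first row in $E$. This attack has size $\lfloor k/2\rfloor+1$, so the classical guarantee $\lfloor k/2\rfloor$ is exact.

### B. Counting Live Columns

Call a pair $(m,m')$ *simple* if, for every $i$, either $m_i=m_i'$ or $m_im_i'=0$. Up to a common nonzero scalar, there are at most $2\cdot3^kq^{k-1}$ simple pairs with $m\ne m'$, and at most $2q^{2k-1}$ such pairs without the simplicity condition.

Each live column imposes an equation on $G$. The next lemma shows that every small attack has a part with more equations than free parameters.

**Lemma IV.1.** Let $s\ge0$ and $n\ge2k+s$. Every attack of size at most $n-k-s$ satisfies one of the following:

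- (A) at least $\mathrm{wt}(u)+s$ columns are clean;
- (B) the pair is simple and at least $k+s$ columns are live;
- (C) the pair is not simple and at least $2k+s$ columns are live.

*Proof.* Suppose the pair is simple, and choose $i$ with $u_i\neq0$. By symmetry assume $m_i\ne0=m_i'$. Column $j$ can be dead only if $(i,j)\in E$. So at most $n-k-s$ columns are dead, which gives (B).

Now suppose that the pair is not simple and that (A) fails. Let $a=\mathrm{wt}(u)$, and let $z$ be the number of dead columns. A dead column needs an erasure in each row with $u_i\ne0$. It needs two in a row where $m_i,m_i',u_i$ are all nonzero. It therefore carries at least $a+1$ erasures.

At least $n-z-(a+s-1)$ further columns carry an erasure. Hence
$$z(a+1)+n-z-(a+s-1)\le2(n-k-s),$$
which rearranges to $(z-1)a+1\le n-2k-s$. If $z\ge1$, the left side is at least $z$. So $z\le n-2k-s$ in all cases, which gives (C). ∎

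### C. Proof of Theorem III.2(a)

For $v\ne0$, the product $\langle v,g_j\rangle$ is a nonzero polynomial in $\xi_j$ of degree less than $k$. It vanishes with probability at most $k/q$, independently across columns.

Let $\mathcal Z$ be the event that, for some $u\ne0$, the word $uG$ has at least $\mathrm{wt}(u)+s$ zeros. A successful attack of type (A) implies $\mathcal Z$. Counting $u$ up to scalars gives
$$\Pr(\mathcal Z)\le\sum_{a=1}^k\binom ka q^{a-1}\,2^n\,(k/q)^{a+s}\le2^{k+n}k^nq^{-s-1}.$$

There are at most $(ek)^n$ patterns of size at most $n$. So the probability that some attack of type (B) or (C) succeeds is at most
$$(ek)^{2n}\Big[2\cdot3^kq^{k-1}(k/q)^{k+s}+2q^{2k-1}(k/q)^{2k+s}\Big].$$
Since $k+1\le n$ and $3e^2<27$, the total is at most
$$(ek)^{2n}\,3^{k+1}k^nq^{-s-1}\le(3k)^{3n}q^{-s-1}.\qquad∎$$

Taking $s=0$ gives equality in Theorem III.1 for $n\ge2k$. For $n<2k$ and $q\ge n$, any Reed–Solomon code gives equality, because it corrects $\lfloor(n-k)/2\rfloor$ symbol errors. This completes the proof of Theorem III.1.

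### D. Arbitrary MDS Codes and Decoding (sketch)

For a random basis of a fixed code, the equations from different columns can be dependent. We show that a dependency either is harmless or forces almost all rows of the relevant part of $V$ to be proportional. In the latter case, the attack still has fewer free parameters than independent equations. For decoding, we list decode in the Hamming metric and test each candidate by dynamic programming. Appendix A gives both proofs.

## V. Small Fields

### A. Fields of Polynomial Size (sketch)

Suppose $q\le n^\alpha$ and $b>\alpha$ is an integer. For a random message, $b$ erasures in a sufficiently dense column can produce any prescribed error. Sparse columns are handled either by making $uG$ vanish on them, or by taking $u=e_i$ for a row that meets few of them. This gives the upper bounds on $\tau$. The lower bounds come from random encoders. The details are in Appendix B.

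### B. The Binary Field (sketch)

Given $u$, we set both messages to $1$ outside its support and split the support between them. A column forces an erasure on a particular side only if it is supported within one part of the split. We then move from the split to its reverse in small steps. Along the way the forced erasures become balanced, unless repeated unit columns prevent it. A few parity constraints remove that obstruction. The details are in Appendix B.

## VI. Further Error Models

The worst-case problem with edge insertions as well as erasures was raised in [1, Section VI]. Over $\mathbb F_q$, consider faults that replace an entry of $G$ by an arbitrary value. For $q=2$ this is exactly that problem.

For $k\ge2$, the tolerance in this model is exactly $\lfloor(d-1)/2\rfloor$. To see this, take $u$ with $\mathrm{wt}(uG)=d$, choose $m\notin\{0,u\}$, and put $m'=m-u$. Both messages are nonzero, so each differing column can be equalized by one fault on either side. Splitting the $d$ columns evenly gives an attack of size $\lceil d/2\rceil$. The doubling in Theorem III.1 is therefore lost when faulty entries can take arbitrary values.

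Two questions remain for erasures. Our encoders for $n\ge2k$ are randomized, and we do not have explicit ones with comparable field size. We also do not know the smallest field attaining $n-k$. At a fixed rate below one half, its size is superpolynomial and at most $2^{O(n\log n)}$.

## References

[1] J. Hachem, I.-H. Wang, C. Fragouli and S. Diggavi, "Coding with encoding uncertainty," 2013, arXiv:1305.3733.

[2] Y. Yang, P. Grover and S. Kar, "Computing linear transformations with unreliable components," arXiv:1506.07234.

[3] L. Chang, A. Chatterjee and L. R. Varshney, "Performance of LDPC decoders with missing connections," arXiv:1605.00317.

[4] R. M. Roth, "Fault-tolerant dot-product engines," *IEEE Trans. Inf. Theory*, 2019.

[5] J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, "Unlabeled sensing with random linear measurements," arXiv:1512.00115.

[6] M. C. Tsakiris and L. Peng, "Homomorphic sensing," arXiv:1901.07852.

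[7] R. Con, A. Shpilka and I. Tamo, "Reed Solomon codes against adversarial insertions and deletions," *IEEE Trans. Inf. Theory*, 2023.

[8] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005.

[9] R. R. Varshamov, "Some features of linear codes that correct asymmetric errors," *Soviet Physics Doklady*, 1965.

[10] M. Grassl, P. Shor, G. Smith, J. Smolin and B. Zeng, "New constructions of codes for asymmetric channels via concatenation," *IEEE Trans. Inf. Theory*, 2015.

[11] J. B. Kruskal, "Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, 1977.

## Appendix A. Detailed Analysis for Large Fields

### A. Proof of Theorem III.2(b)

Let $x_j$ be the columns of $X$. Any $k$ of them are linearly independent. The equation for column $j$ is $v_j^{\mathsf T}Ax_j=0$, which is linear in $A$ with coefficient matrix $v_jx_j^{\mathsf T}$.

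Call a set of live columns *independent* if these matrices are linearly independent. An independent set of size $\ell$ is equalized with probability $q^{-\ell}$. Write $V_D$ for the restriction of $V$ to the columns in $D$. We use the following observation, in the spirit of [11].

**Lemma A.1.** Let $D$ be a minimal dependent set of live columns. Every nonzero vector in the row space of $V_D$ has weight at least $k+1$. If $V_D$ has rank at least two, then $|D|\ge\frac{11}{10}(k+1)$.

*Proof.* We have $\sum_{j\in D}\lambda_jv_jx_j^{\mathsf T}=0$ with all $\lambda_j\ne0$. Multiplying on the left by a row vector $\varphi$ gives $\sum_j\lambda_j(\varphi v_j)x_j^{\mathsf T}=0$. The MDS property now gives the first claim.

For the second, take linearly independent rows $i,i'$ of $V_D$. Each takes at most three nonzero values. So the points $(V_{ij},V_{i'j})$ lie on at most $3\cdot3+2=11$ lines through the origin. One line contains these points for at least $|D|/11$ indices $j$. Its equation gives a nonzero combination of the two rows of weight at most $10|D|/11$. The first claim finishes the proof. ∎

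Apply Lemma IV.1 with $s=0$. By Lemma A.1, every set of at most $k$ live columns is independent. The counts in Section IV-C therefore give $\Pr(\mathcal Z)\le2^{k+n}/q$, which covers type (A). They also bound the contribution of type (B) by $2\cdot3^k(ek)^{2n}/q$.

Consider an attack of type (C), with $N\ge2k$ live columns. Each dead column carries at least two erasures, so the live columns carry at most $2(N-k)$ in total. Let $J$ consist of $2k$ live columns with the fewest erasures.

We claim that $J$ carries at most $2k$ erasures. This is clear if each of its columns carries at most one. Otherwise every live column outside $J$ carries at least two, which leaves at most $2(N-k)-2(N-2k)=2k$ for $J$.

Attacks for which $J$ is independent contribute at most
$$(ek)^{2n}\cdot2q^{2k-1}\cdot q^{-2k}=2(ek)^{2n}/q.$$
For any other attack, choose a minimal dependent set $D\subseteq J$.

If $V_D$ has rank one, all its columns are nonzero multiples of one vector $v$. Success then means that $v^{\mathsf T}G$ has at least $k+1$ zeros, so $\mathcal Z$ occurs.

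Suppose instead that $V_D$ has rank at least two. Since $k\ge30$, Lemma A.1 gives $|D|\ge k+5$. Hence $D$ is equalized with probability $q^{-(|D|-1)}\le q^{-k-4}$. It remains to count the possible matrices $V_D$.

Call a row *heavy* if it carries more than $k/2$ erasures within $D$, and *light* otherwise. There are at most three heavy rows. Let $\rho_i$ denote row $i$ of $V_D$. Lemma A.1 has two consequences:

- If $i$ is light and $u_i=0$, then $\mathrm{wt}(\rho_i)\le k/2$, so $\rho_i=0$.
- If $i,i'$ are light, then $\mathrm{wt}(u_{i'}\rho_i-u_i\rho_{i'})\le k$, so $u_{i'}\rho_i=u_i\rho_{i'}$.

Thus $V_D$ is determined by $E,E',D,u$ and at most four coordinates of $m$. These belong to the heavy rows and to the first light row with $u_i\ne0$, if there is one. Up to scalars, there are at most $(ek)^{2n}\cdot2^n\cdot2q^{k-1}\cdot q^4$ possibilities. They contribute at most $2^{n+1}(ek)^{2n}/q$.

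The total failure probability is at most
$$\frac{2^{k+n}+(ek)^{2n}\,(2\cdot3^k+2+2^{n+1})}{q}\le\frac{(3k)^{3n}}q.\qquad∎$$

### B. Proof of Corollary III.1

Take $s=\lfloor\varepsilon n\rfloor$ in Theorem III.2(a). The failure probability is at most $(27k^3/n^4)^n=o(1)$. The evaluation points are distinct except with probability at most $n^2/q=o(1)$. So with probability $1-o(1)$, the matrix $G$ generates a Reed–Solomon code and tolerates $t=\lfloor(1-R-\varepsilon)n\rfloor$ erasures.

We use the following result [8, Corollary 5.1]. For fixed $R\in(0,1)$ and $\varepsilon\in(0,1-R)$, there is a constant $C$ with this property. For large $n$, every Reed–Solomon code of length $n$ and rate at most $R$, over a prime field of size $q\ge Cn$, can be list decoded from $(1-R-\varepsilon)n$ errors deterministically, in time polynomial in $q$.

Apply this algorithm to the received word $r$. The true message is on the list, since at most $t$ symbols were corrupted.

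For each candidate $m$ and each column $j$, compute the least size of a set $S\subseteq[k]$ with
$$\sum_{i\in S}m_iG_{ij}=(mG)_j-r_j,$$
taking it to be infinite if no such set exists. Dynamic programming over the rows and the $q$ partial sums does this in $O(kq)$ steps. The candidate can produce $r$ with at most $t$ erasures exactly when these minima sum to at most $t$. Since $G$ tolerates $t$ erasures, only the true message passes. The running time is polynomial in $n$ because $q$ is. ∎

## Appendix B. Detailed Analysis for Small Fields

In Subsections A–C, $k=\lfloor Rn\rfloor$ and $n$ is large. For the upper bounds on $\tau$, let $G$ have rank $k$ over a field of size $q\le n^\alpha$, and put
$$b=\lfloor\alpha\rfloor+1,\qquad\Delta=b\,\lceil(2q)^{1/b}\rceil\,\lceil\log_2 4n\rceil.$$
Then $\Delta=o(n)$, uniformly in $q$.

### A. Proof of Theorem III.3(a)

Here $b=1$. Call a column *sparse* if it has at most $\Delta$ nonzero entries, and *dense* otherwise.

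*Case 1: fewer than $k$ columns are sparse.* Choose $u\ne0$ such that $uG$ vanishes on a set of $k-1$ columns containing all the sparse ones. Let $m$ be uniform, so that $m'=m-u$ is uniform too.

Apply Lemma C.1 to each dense column and each of the two messages. With probability at least $1/2$, every dense column $j$ has rows $i,i'$ with
$$m_iG_{ij}=(uG)_j=-m_{i'}'G_{i'j}.$$
Each of the other $n-k+1$ columns can then be equalized by one erasure, on whichever side we choose. This gives a successful attack of size at most $\lceil(n-k+1)/2\rceil$.

*Case 2: at least $k$ columns are sparse.* Some row, say the first, has at most $n\Delta/k=o(n)$ nonzero entries in sparse columns. Set $m_1=1$ and $m_1'=0$, and let $m_i=m_i'$ be independent and uniform for $i\ge2$.

Putting those $o(n)$ entries in $E$ equalizes the sparse columns. There are at most $n-k$ dense columns, and each has at least $\Delta$ nonzero entries outside the first row. As in Case 1, with positive probability each can be equalized by one erasure on either side. The resulting attack has size at most $(n-k)/2+o(n)$. ∎

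### B. Proof of Theorem III.3(b)

Fix $0<\theta<\frac12\min\{1,\alpha(1-2R)\}$. Put $t=\lfloor\theta n\rfloor$ and $\gamma=\frac12-\theta$. Let $q$ be a power of two in $[n^\alpha/2,n^\alpha]$, and let $G$ be uniform.

An attack of size at most $t$ has at least $2\gamma n$ clean columns. If it succeeds, $uG$ vanishes on all of them. So attacks with $\mathrm{wt}(u)\le\gamma n$ contribute probability at most $2^{k+n}q^{\gamma n}q^{-2\gamma n}=o(1)$.

In any other attack, a dead column carries more than $\gamma n$ erasures. Hence at most $1/\gamma$ columns are dead. These attacks contribute at most
$$q^{2k}\,(enk/t)^{2t}\,q^{-n+1/\gamma}=n^{(2\theta-\alpha(1-2R)+o(1))n}=o(1).$$
Thus some $G$ tolerates $t$ erasures. ∎

### C. Proof of Theorem III.3(c)

For the right-hand inequality, fix $3/\alpha<\varepsilon\le1-2R$. Apply Theorem III.2(a) with $s=\lfloor\varepsilon n\rfloor$ and $q\in[n^\alpha/2,n^\alpha]$. The failure probability tends to zero, so $\tau(R,\alpha)\ge1-R-\varepsilon$. Now let $\varepsilon$ decrease to $3/\alpha$.

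For the left-hand inequality, fix a set $I$ of $y=\lceil\sqrt{n\Delta}\,\rceil=o(n)$ rows. Call a column *thin* if it has at most $\Delta$ nonzero entries in these rows. Some row of $I$, say row $1$, has at most $n\Delta/y\le y$ nonzero entries in thin columns. Set $m_1=1$ and $m_1'=0$.

Match the $k-y$ rows outside $I$ to distinct columns, as in Section IV-A. Equalize these columns using (2), at a cost of $k-y$ erasures in $E'$.

For $i\in I\setminus\{1\}$, let $m_i=m_i'$ be independent and uniform. By Lemma C.1, we can fix these values so that every unmatched column that is not thin can be equalized by $b$ erasures in $E'$. Put
$$x=\left\lfloor\frac{n-2k}{b+1}\right\rfloor.$$
Equalize $x$ such columns in this way, or all of them if there are fewer than $x$. In every remaining column with $G_{1j}\ne0$, put $(1,j)$ in $E$.

The attack succeeds, and
$$|E'|\le k+bx\le n-k-x,\qquad |E|\le\max\{n-k+y-x,\;y\}=n-k-x+y.$$
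Hence $1-R-\tau(R,\alpha)\ge(1-2R)/(b+1)\ge(1-2R)/(\alpha+2)$. ∎

### D. Proof of Theorem III.4

Let $\mu_i$ be the number of columns equal to $e_i$. Suppose the $\mu_i$ take $h$ distinct values that are at least $2$. Since $G$ has at least $k$ distinct columns,
$$\frac{h(h+1)}2\le\sum_i\max\{\mu_i-1,0\}\le n-k.$$
For each of these $h$ values, require the support of $u$ to contain an even number of rows with that value. This defines a subspace of codimension at most $h\le\sqrt{2(n-k)}$.

Take a nonzero $u$ in this subspace, and let $W$ be the support of $uG$. Suppose for contradiction that $|W|\le2t$.

For an ordered partition $(P,Q)$ of the support of $u$, let $m$ and $m'$ be the indicator vectors of $[k]\setminus Q$ and $[k]\setminus P$. Then $m-m'=u$. Let $w_P$ and $w_Q$ count the columns in $W$ supported within $P$ and within $Q$. These are the quantities $w_3$ and $w_7$ of [1].

A column counted by $w_P$ can be equalized by one erasure in $E$, and a column counted by $w_Q$ by one erasure in $E'$. Every other column of $W$ can be equalized on either side. If $w_P,w_Q\le t$, we would therefore have a successful attack of size at most $t$. Since $w_P+w_Q\le2t$, exactly one of the two counts exceeds $t$, for every partition.

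Pair up the rows in the support of $u$ that have equal $\mu_i\ge2$. The unpaired rows have $\mu_i\le1$. Start with a partition that separates every pair. Transform it into its reverse by steps that either exchange the members of one pair or move one unpaired row.

At some step, from $(P,Q)$ to $(P',Q')$, the side whose count exceeds $t$ changes. By symmetry, assume
$$w_P\ge t+1,\qquad w_{Q'}\ge t+1.$$
The set $P\cap Q'$ contains at most one row $i$, so only copies of $e_i$ can be counted in both numbers. If $i$ is unpaired, there is at most one such copy. If $i$ is paired with $i'$, the equally many copies of $e_{i'}$ lie in $W$ and are counted in neither number. In all cases,
$$2t+2\le w_P+w_{Q'}\le|W|+1\le2t+1,$$
a contradiction. This proves the first claim.

If no unit column is repeated, then $h=0$, so $d\ge2\eta_{\max}(G)+1$. The reverse bound $\eta_{\max}(G)\ge\lfloor(d-1)/2\rfloor$ always holds. ∎

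## Appendix C. A Supporting Result

**Lemma C.1.** Let $b\ge1$ be an integer and $\Delta=b\lceil(2q)^{1/b}\rceil\lceil\log_24n\rceil$. Given $\Delta$ independent uniform elements of $\mathbb F_q$, any fixed target is a sum of $b$ of them, with distinct indices, with probability at least $1-1/(4n)$.

*Proof.* Divide the elements into $\lceil\log_24n\rceil$ equal blocks, and each block into $b$ equal groups. Within a block, choosing one element from each group gives $M\ge2q$ sums.

These sums are uniform and pairwise independent, because distinct nonzero $0/1$ vectors are linearly independent. By Chebyshev's inequality, all of them miss the target with probability at most $q/M\le1/2$. The blocks are independent, so all blocks fail with probability at most $1/(4n)$. ∎
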